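\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{Square-Root Decompositions of Linked Datasets\\ and the Erd\H{o}s--Neumann-Lara Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset whose similarity graph has chromatic number $k$ needs $k$ batches if similar points are always kept apart. We ask how far linkage information can lower this number. For complete graphs the saving is a factor of order $\log k$. We show that in general it can be almost $\sqrt{k}$. Our main result is a $k$-chromatic graph in which \emph{every} orientation splits into $O(\sqrt{k}\log^{3/2}k)$ acyclic sets. Thus the function in the Erd\H{o}s--Neumann-Lara conjecture, if finite, is at least of order $t^2/\log^3 t$, while complete graphs give only $t\log t$. The same construction shows that the elementary bound $\sqrt{k}$ for the chromatic number of a random half of the edges is optimal, up to logarithmic factors, under symmetric $m$-wise independent sampling with $m$ arbitrarily large. The same holds for the corresponding Maker--Breaker game.

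\vspace{0.1in}\noindent\textbf{Key words:} Batch Decompositions; Linkage; Dichromatic Number; Random Subgraphs; Spread Measures.

\vspace{0.1in}\noindent\textbf{AMS 2020 Subject Classification:} Primary: 05C15, 05C20, 05C80.
\end{abstract}

\section{Introduction}\label{sec_intro}
When a training set is cut into batches, one would like few batches and little redundancy inside each. Motivated by datasets that contain AI generated points, Ganesan~\cite{gan} separates two data points only if they are both similar and \emph{linked}, where the links are independent and random. The minimum number of batches is then the chromatic number of a random subgraph of the similarity graph, and~\cite{gan} estimates it in terms of extremal similarity and linkage probabilities. The underlying question is how many batches the linkage can save for an arbitrary similarity structure.

Suppose the similarity graph has $n$ vertices and chromatic number $k$, and each link is present with probability $\frac12$. The argument of Alon, Krivelevich and Sudakov~\cite{aks} shows that $\Omega(k/\log n)$ batches are needed. Bukh asked whether the right bound is $\Omega(k/\log k)$, as for the complete graph (see~\cite{bkn,shinkar}), and Mohar and Wu~\cite{mw2} proved this for the fractional chromatic number. For the ordinary chromatic number, the best known bound in terms of $k$ alone is $\sqrt{k}$, which comes from a product colouring.

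An older problem arises when the links have a direction and a batch only has to avoid directed cycles. Erd\H{o}s and Neumann-Lara~\cite{erdos,nl} conjectured in 1979 that if $k$ is large, then some orientation needs many batches. The conjecture is open. Here too the complete graph needs order $k/\log k$ batches, and Mohar and Wu~\cite{mw1} proved a matching lower bound for the fractional version on all graphs. To our knowledge, no graphs needing $o(k/\log k)$ batches were known.

In this paper we construct graphs that need only $k^{1/2+o(1)}$ batches in every orientation. So the integer version of the bound in~\cite{mw1} fails by a power of $k$. We also show that the exponent $\frac12$ is exactly right for two close relatives of Bukh's question, one with nearly independent links and one with links chosen in a game. We do not settle the Erd\H{o}s--Neumann-Lara conjecture itself, or Bukh's question for fully independent links.

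Several of our tools come from elsewhere. Using all functions on a set of states as vertices, and decoding a state from a colouring, is the long code method of hardness of approximation~\cite{dmr}. It was combined with Kneser-type topology in~\cite{drs}. Our decoding uses the spread lemma~\cite{alwz,fknp} and kernels as in~\cite{alwz,kz}. The new ingredients are a decoding lemma that tolerates almost $t^2$ colours (Lemma~\ref{lem_touch}) and a tree of long codes whose monochromatic edges can be placed wherever the linkage is favourable (Lemma~\ref{lem_tree}).

Section~\ref{sec_main} states Theorem~\ref{thm_one} on directed linkage and Theorem~\ref{thm_two} on random linkage, each with a corollary. Section~\ref{sec_pf_one} contains the construction and the proof of Theorem~\ref{thm_one}, and Sections~\ref{sec_pf_two_a}--\ref{sec_pf_two_b} prove Theorem~\ref{thm_two}. Table~\ref{tab_one} lists the recurring symbols.

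\begin{table}[h!]
\centering
\caption{Notation.}\label{tab_one}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$G,\ k$ & similarity graph and its chromatic number\\
$\tau_{OD}$ & minimum size of an orderable decomposition\\
$\tau_{SD}$ & minimum size of a strongly dissimilar decomposition\\
$t$ & number of batches used in the construction\\
$\Sigma$ & finite set of states\\
$[t],\ \ran f$ & the set $\{1,\ldots,t\}$ and the range of a function $f$
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
Consider data points $A_1,\ldots,A_n$, a symmetric similarity function $\rho$ and a threshold $\lambda$. The \emph{similarity graph} $G$ has vertex set $[n]$, and distinct $u,v$ are adjacent if $\rho(A_u,A_v)>\lambda$. A \emph{decomposition} of size $t$ is a partition of $[n]$ into $t$ batches.

Every finite graph is a similarity graph, even when the features are binary and $\rho$ is the fraction of agreeing features, as in the first example of~\cite{gan}. Indeed, give each edge a feature that equals $1$ exactly at its two ends. Then add features equal to $1$ at a single vertex until each vertex has $n$ ones. Adjacent points now disagree in $2n-2$ features and other pairs in $2n$. We therefore state our results for graphs.

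A \emph{directed linkage} is an orientation of $G$. For each similar pair it says which point should be seen first, for instance the one judged to be the original. These pairwise judgements need not be consistent.

\begin{definition}
A decomposition is \emph{orderable} if the points of each batch can be listed so that all links inside the batch point forward. Equivalently, no batch contains a directed cycle.
\end{definition}

Let $\tau_{OD}$ be the minimum size of an orderable decomposition. This is the dichromatic number of the orientation~\cite{nl}, and its maximum over all orientations of $G$ is denoted by $\vec{\chi}(G)$. Clearly $\vec\chi(G)\le\chi(G)$. Below, $C$ and $c$ are absolute positive constants.

\begin{theorem}\label{thm_one}
For every $k\ge2$ there is a graph $G$ with $\chi(G)=k$ such that every directed linkage satisfies
\begin{equation}\label{eq_main}
\tau_{OD}\le C\sqrt{k}\,(\log k)^{3/2}.
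\end{equation}
\end{theorem}

Let $F(t):=\sup\{\chi(G):\vec\chi(G)\le t\}$. The Erd\H{o}s--Neumann-Lara conjecture says that $F(t)$ is finite for every $t$, and complete graphs give $F(t)=\Omega(t\log t)$.

\begin{corollary}\label{cor_one}
For every $t\ge2$ we have $F(t)\ge c\,t^2/(\log t)^3$.
\end{corollary}

\noindent\underline{\emph{Remark 1}}: The bound~(\ref{eq_main}) holds for all orientations, so it holds in particular when the edges are oriented independently at random.

\noindent\underline{\emph{Remark 2}}: Our graphs are of tower size in $k$. The method also stops at the exponent $2$ in Corollary~\ref{cor_one}, because Lemma~\ref{lem_touch} is false for $t^2$ colours.

\subsection*{\em Random Linkage}
We now return to the undirected model of~\cite{gan}. A \emph{linkage} assigns a value $Z(e)\in\{0,1\}$ to each edge $e$ of $G$, and $e$ is \emph{linked} if $Z(e)=1$. A decomposition is \emph{strongly dissimilar} if no batch contains both ends of a linked edge. Its minimum size $\tau_{SD}$ is the chromatic number of the graph of linked edges. We call a random linkage \emph{symmetric} if $Z$ and $1-Z$ have the same law.

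\begin{theorem}\label{thm_two}
Let $k,m\ge2$ and put $t(k):=C\sqrt{k}\,(\log k)^{3/2}$.\\
$(a)$ There are a graph with chromatic number $k$ and a family of disjoint $m$-element sets of its edges, called blocks, such that $\tau_{SD}\le t(k)$ whenever no block is completely linked.\\
$(b)$ For every $0<q<1$ there are a graph with chromatic number $k$ and an $m$-wise independent random linkage with $\PP(Z(e)=1)=q$ for all $e$, such that
\[\PP\left(\tau_{SD}\le t(k)\right)=1.\]
For $q=\frac12$ this linkage can be taken symmetric. Conversely, every symmetric linkage on a graph with chromatic number $k$ satisfies $\EE\tau_{SD}\ge\sqrt{k}$.
\end{theorem}

The bound $t(k)$ does not depend on $m$ or $q$, so $m$ and $\frac1{1-q}$ may be arbitrarily large compared with $k$.

\noindent\underline{\emph{Remark 3}}: Take $m=2$ in part $(a)$. Link exactly one uniformly chosen edge of each block, and link each remaining edge with probability $\frac12$, all independently. Any $j$ given edges are then all unlinked with probability at most $2^{-j}$. This is the only property of the linkage used for the bound $\Omega(k/\log n)$ (see~\cite[Proposition 3.1]{bkn}). Hence no argument based on this property alone can improve the exponent $\frac12$ in Bukh's question.

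As an illustration, suppose two players alternately claim edges of $G$ until none are left. Maker moves first and links her edges, and Breaker unlinks his. Games of this kind on graphs of large chromatic number are studied in~\cite{ahk}. Let $g(k)$ be the largest value of $\tau_{SD}$ that Maker can guarantee on every graph with chromatic number $k$.

\begin{corollary}\label{cor_two}
For every $k\ge2$ we have $\sqrt{k}\le g(k)\le C\sqrt{k}\,(\log k)^{3/2}$.
\end{corollary}

\section{Proof of Theorem~\ref{thm_one} and Corollary~\ref{cor_one}}\label{sec_pf_one}
Our graph consists of many copies of the set $[t]^\Sigma$ of all functions from $\Sigma$ to $[t]$. Choosing a state in each copy, and evaluating the functions there, gives a decomposition into $t$ batches. Lemma~\ref{lem_touch} shows that, conversely, a proper colouring with somewhat fewer than $t^2$ colours singles out a state in each copy. Lemma~\ref{lem_tree} arranges the copies so that these states lead to a contradiction. We begin with three short lemmas needed for Lemma~\ref{lem_touch}.

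A random subset $U$ of a finite set is \emph{$\gamma$-spread} if $\PP(S\subseteq U)\le\gamma^{|S|}$ for every set $S$. We use the spread lemma in the following form (\cite[Theorem 1.1]{fknp}, building on~\cite{alwz}). There is a constant $C_0\ge1$ such that, if $s\ge2$ and $U\subseteq[s]$ is $\frac1{C_0\log s}$-spread, then more than half of the subsets of $[s]$ contain a possible value of $U$. Applying this to a set and its complement, we get:
\begin{equation}\label{eq_spread}
\text{any two $\tfrac1{C_0\log s}$-spread random subsets of $[s]$ have disjoint possible values.}
\end{equation}

Let $t$ be sufficiently large and set
\begin{equation}\label{eq_par}
s:=\Big\lfloor\frac t3\Big\rfloor,\quad \ell:=\lceil3\log_2s\rceil,\quad \beta:=\frac{2\ell}{s},\quad R:=\Big\lfloor\frac{s}{32C_0\ell^2}\Big\rfloor,\quad k_0:=\Big\lfloor\frac{sR}{2\ell}\Big\rfloor.
\end{equation}
Then $k_0\ge c\,t^2/(\log t)^3$ and
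\begin{equation}\label{eq_ineq}
R\beta\le\frac1{16C_0\ell},\qquad 4\ell^2k_0\le\frac{s^2}{16\ell},\qquad 2\ell k_0\le sR\le 2^{\ell-2}.
\end{equation}
In Lemmas~\ref{lem_mark}--\ref{lem_touch}, $\Sigma$ is an arbitrary finite nonempty set. It is essential that the parameters in~(\ref{eq_par}) do not depend on $\Sigma$.

\begin{lemma}\label{lem_kernel}
Let $U$ be $\gamma$-spread and let $E$ be an event with $\PP(E)\ge2^{-\ell}$. There is a set $K$ with $|K|\le\ell$ such that $E\cap\{K\subseteq U\}$ has positive probability and, conditionally on this event, $U\setminus K$ is $2\gamma$-spread.
\end{lemma}

We call $K$ a \emph{kernel} of $U$ on $E$.

\begin{proof}[Proof of Lemma~\ref{lem_kernel}]
Choose $K$ to maximize $\PP(E,\,K\subseteq U)(2\gamma)^{-|K|}$. The maximum is at least $2^{-\ell}$, by comparison with the empty set, and at most $2^{-|K|}$, since $U$ is $\gamma$-spread. So $|K|\le\ell$. For $S$ disjoint from $K$, maximality gives $\PP(E,\,K\cup S\subseteq U)\le(2\gamma)^{|S|}\PP(E,\,K\subseteq U)$.
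\end{proof}

A \emph{marking} of a set $T\subseteq\Sigma$ is an injection $\pi:T\to[s]$, which we identify with the set of pairs $(\sigma,\pi(\sigma))$. If $|T|\le R$ and $\pi$ is a $\beta$-spread random marking of $T$, then $\ran\pi$ is $R\beta$-spread, by a union bound over the preimages.

\begin{lemma}\label{lem_mark}
For $(\sigma,a)\in\Sigma\times[s]$, let $B_{\sigma,a}\subseteq[s]\setminus\{a\}$ be sets with $\sum_{\sigma,a}|B_{\sigma,a}|\le\frac{s^2}{16\ell}$. Every $T\subseteq\Sigma$ with $|T|\le R$ has a $\beta$-spread random marking $\pi$ that always satisfies
\begin{equation}\label{eq_avoid}
B_{\sigma,a}\cap\ran\pi=\emptyset\quad\text{for all }(\sigma,a)\in\pi.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_mark}]
Independently for each $\sigma\in T$, let $V_\sigma$ be the set of outcomes of $\ell$ independent uniform draws from $[s]$, and put
\[D_\sigma:=V_\sigma\cup\bigcup_{a\in V_\sigma}B_{\sigma,a},\qquad D'_\sigma:=\bigcup_{\sigma'\in T\setminus\{\sigma\}}D_{\sigma'}.\]
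The sum $\sum_{\sigma\in T}\sum_{a\in V_\sigma}|B_{\sigma,a}|$ has mean at most $\frac s{16}$, so it is at most $\frac s4$ with probability at least $\frac34$. Since $R\ell\le\frac s4$, all the sets $D'_\sigma$ then have size at most $\frac s2$. As $V_\sigma$ is independent of $D'_\sigma$,
\[\PP\left(|D'_\sigma|\le\tfrac s2,\ V_\sigma\subseteq D'_\sigma\right)\le2^{-\ell}.\]
Hence, with probability at least $\frac34-R2^{-\ell}\ge\frac12$, all the sets $V_\sigma\setminus D'_\sigma$ are nonempty. Condition on this event and let $\pi(\sigma)$ be the least element of $V_\sigma\setminus D'_\sigma$. Then $\pi$ is injective and satisfies~(\ref{eq_avoid}). A nonempty set $S$ of pairs can lie in $\pi$ only if its first coordinates are distinct, and in that case $\PP(S\subseteq\pi)\le2(\ell/s)^{|S|}\le\beta^{|S|}$.
\end{proof}

A \emph{sign vector} is an element $x\in\{+,-,0\}^\Sigma$ whose zero set $T(x)$ has size at most $R$. Two sign vectors $x,x'$ are \emph{opposed} if there is no $\sigma$ with $x_\sigma=x'_\sigma\ne0$. The next lemma follows the usual proof of Kneser's conjecture. It uses the Lusternik--Schnirelmann theorem: if $R+1$ closed sets cover the unit sphere of $\mathbb{R}^{R+1}$, then one of them contains two antipodal points (see~\cite{mat} for both).

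\begin{lemma}\label{lem_borsuk}
If the sign vectors are coloured with at most $R$ colours, then there are opposed sign vectors $x,x'$, possibly equal, of the same colour.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_borsuk}]
Take unit vectors $v_\sigma\in\mathbb{R}^{R+1}$, $\sigma\in\Sigma$, any $R+1$ of which are linearly independent. By compactness there is $\varepsilon>0$ such that each unit vector $z$ has $|\langle z,v_\sigma\rangle|\le\varepsilon$ for at most $R$ states $\sigma$. Let $x(z)_\sigma$ be $0$ for these states and the sign of $\langle z,v_\sigma\rangle$ otherwise. Give $z$ the colour of $x(z)$. The closure of some colour class contains antipodal points, so there are $z,z'$ of the same colour with $\|z+z'\|\le\varepsilon$. Then $x(z)$ and $x(z')$ are opposed, since a common nonzero sign at $\sigma$ would give $|\langle z+z',v_\sigma\rangle|>2\varepsilon$.
\end{proof}

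We say that $f,g\in[t]^\Sigma$ \emph{touch at} $\sigma$ if, for all $\sigma',\sigma''\in\Sigma$,
\[f(\sigma')=g(\sigma'')\quad\Longleftrightarrow\quad\sigma'=\sigma''=\sigma.\]
In words, the two ranges share exactly one value, and each function takes that value only at $\sigma$.

\begin{lemma}\label{lem_touch}
Colour $[t]^\Sigma$ with at most $k_0$ colours so that functions that differ at every state get different colours. Then some two functions of the same colour touch.
\end{lemma}

Colouring each function by its values at two fixed states shows that $k_0$ cannot be replaced by $t^2$.

\begin{proof}[Proof of Lemma~\ref{lem_touch}]
Since $3s\le t$, we may regard $[s]\cup([s]\times\{+,-\})$ as a subset of $[t]$. A \emph{triple} $(j,x,\pi)$ consists of an index $j\in[s]$, a sign vector $x$ and a marking $\pi$ of $T(x)$. It defines the function equal to $\pi(\sigma)$ for $\sigma\in T(x)$ and to $(j,x_\sigma)$ elsewhere, and we give the triple the colour of this function.

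Suppose no two functions of the same colour touch. Then triples $(j,x,\pi)$ and $(j',x',\pi')$ of the same colour satisfy the following.
\begin{enumerate}
\item[(i)] If $j\ne j'$, or if $x,x'$ are opposed, then $\pi\cap\pi'\ne\emptyset$. Otherwise the two functions would differ at every state.
\item[(ii)] If $j\ne j'$ and $(\sigma,a)\in\pi\cap\pi'$, then $\ran\pi$ and $\ran\pi'$ share a value other than $a$. Otherwise the two functions would touch at $\sigma$.
\end{enumerate}
Call a set $\mathcal{C}$ of triples \emph{visible at $(j,x)$} if some $\beta$-spread random marking $\pi$ of $T(x)$ satisfies $\PP((j,x,\pi)\in\mathcal{C})\ge2^{-\ell}$. Call it \emph{visible at $j$} if this holds for some $x$. We record one more fact.
\begin{enumerate}
\item[(iii)] If a colour class is visible at $(j,x)$, then there is a set $K$ of at most $\ell$ pairs such that $\pi'\cap K\ne\emptyset$ for every triple $(j',x',\pi')$ in the class with $j'\ne j$ or with $x'$ opposed to $x$.
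\end{enumerate}
To see this, let $K$ be a kernel of the witnessing marking $\pi$ on the event that $(j,x,\pi)$ is in the class, and condition as in Lemma~\ref{lem_kernel}. If $\pi'\cap K=\emptyset$, then $\pi$ meets $\pi'$ with probability at most $2\beta R<1$, contrary to (i).

\medskip\noindent\underline{\emph{Step 1: Splitting the colour classes}}.
Suppose a colour class is visible at two different indices. Every triple has an index different from one of these two. So (iii) gives a set of at most $2\ell$ pairs that meets the marking of every triple in the class. Split the class into at most $2\ell$ parts, each with a designated pair $(\sigma,a)$ contained in all its markings. Each remaining colour class forms a single part.

There are at most $2\ell k_0$ parts. Call a part \emph{shared} if it is visible at two or more indices. By construction, every shared part has a designated pair.

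\medskip\noindent\underline{\emph{Step 2: Avoiding the shared parts}}.
Let $\mathcal{C}$ be a shared part with designated pair $(\sigma,a)$. For $i=1,2$, fix witnesses $(j_i,x_i,\pi_i)$ of its visibility with $j_1\ne j_2$. The set $U_i:=\ran\pi_i\setminus\{a\}$ is $R\beta$-spread. Let $K_i$ be a kernel of $U_i$ on the event $\{(j_i,x_i,\pi_i)\in\mathcal{C}\}$, and note that $a\notin K_i$.

Let $B_{\sigma,a}$ be the union of the sets $K_1\cup K_2$ over all shared parts with designated pair $(\sigma,a)$. Then $\sum|B_{\sigma,a}|\le4\ell^2k_0$. By~(\ref{eq_ineq}) and Lemma~\ref{lem_mark}, each sign vector $x$ has a $\beta$-spread random marking $\pi_x$ of $T(x)$ satisfying~(\ref{eq_avoid}). We claim that
\begin{equation}\label{eq_shared}
\PP\left((j,x,\pi_x)\in\mathcal{C}\right)<2^{-\ell}\quad\text{for all $j$, all $x$ and all shared parts $\mathcal{C}$.}
\end{equation}

Suppose this fails for some $j$, $x$ and $\mathcal{C}$. Use the notation above for $\mathcal{C}$, and assume without loss of generality that $j_1\ne j$. Put $U:=\ran\pi_x\setminus\{a\}$ and let $K$ be a kernel of $U$ on $\{(j,x,\pi_x)\in\mathcal{C}\}$. Replace $U$ and $U_1$ by their conditioned versions from Lemma~\ref{lem_kernel}. Then $U\setminus K$ and $U_1\setminus K_1$ are $2R\beta$-spread.

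On $\mathcal{C}$ we have $(\sigma,a)\in\pi_x$, so~(\ref{eq_avoid}) gives $U\cap K_1=\emptyset$. In particular $K\cap K_1=\emptyset$, and therefore $\PP(U_1\cap K\ne\emptyset)\le2R\beta\ell\le\frac12$. Condition $U_1$ further on $U_1\cap K=\emptyset$. Both $U\setminus K$ and $U_1\setminus K_1$ are now $4R\beta$-spread, and $4R\beta\le\frac1{C_0\log s}$. By~(\ref{eq_spread}) they have disjoint possible values. The corresponding values of $U$ and $U_1$ are then disjoint too. They come from two triples of $\mathcal{C}$ with the different indices $j$ and $j_1$, contrary to (ii). This proves~(\ref{eq_shared}).

\medskip\noindent\underline{\emph{Step 3: The remaining parts}}.
A part that is not shared is visible at no more than one index. So there is an index $j$ at which at most $2\ell k_0/s\le R$ such parts are visible. Call these parts \emph{private}.

Fix a sign vector $x$. Every part that is not private contains $(j,x,\pi_x)$ with probability less than $2^{-\ell}$, either by~(\ref{eq_shared}) or because it is not visible at $j$. These probabilities sum to at most $\frac12$ by~(\ref{eq_ineq}). Hence some private part $\mathcal{C}(x)$ satisfies
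\[\PP\left((j,x,\pi_x)\in\mathcal{C}(x)\right)\ge\frac1{2R}\ge2^{-\ell}.\]
By Lemma~\ref{lem_borsuk} there are opposed $x,x'$ with $\mathcal{C}(x)=\mathcal{C}(x')$. The colour class containing this part is visible at $(j,x)$. With $K$ given by (iii), we obtain
\[\frac1{2R}\le\PP\left((j,x',\pi_{x'})\in\mathcal{C}(x')\right)\le\PP(\pi_{x'}\cap K\ne\emptyset)\le\ell\beta.\]
This contradicts the first inequality in~(\ref{eq_ineq}).
\end{proof}

We now assemble the copies. Let $I$ be a finite set and $Q$ a positive integer. An \emph{$(I,Q)$-frame} is a finite oriented graph on a set $Y$, with each arc labelled by an element of $I$, together with a nonempty family $\Theta$ of subsets of $Y$ having the following property.
\begin{quote}
For every $\theta\in\Theta$ and every colouring of $\theta$ with $Q$ colours, there is a point $y\in\theta$ that, for each $e\in I$, sends an arc labelled $e$ to a point of $\theta$ of the same colour as $y$.
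\end{quote}
The basic example is the \emph{grid} $[L]^I$. It has an arc $y\to y'$ labelled $e$ whenever $y$ and $y'$ differ only in coordinate $e$ and $y_e<y'_e$. If
\begin{equation}\label{eq_L}
L=Q|I|+1,
\end{equation}
then the grid is a frame with $\Theta=\{[L]^I\}$. Indeed, on each line in direction $e$, only the last point of each colour lacks the required arc labelled $e$. So at most $Q|I|L^{|I|-1}<L^{|I|}$ points fail for some label.

From now on let
\[r:=k_04^t\qquad\text{and}\qquad\Sigma:=\{0,1,2\}^r.\]
We define finite sets $X_r,X_{r-1},\ldots,X_1$ in this order. Given $X_{i+1},\ldots,X_r$, put $W_i:=X_{i+1}\times\cdots\times X_r$, which is a single empty tuple for $i=r$. Let
\[I_i:=\{(z,f,g): z\in W_i,\ f,g\in[t]^\Sigma\text{ touch at a state $\sigma$ with }\sigma_i=1\},\]
and let $Q_i$ be the number of maps from $W_i\times[t]^\Sigma$ to $[k_0]$. Choose any $(I_i,Q_i)$-frame $(Y_i,\Theta_i)$, order $\Theta_i$ linearly, and let $X_i$ be the disjoint union of $Y_i$ and $\Theta_i$. For $b\in X_i$ and $\theta\in\Theta_i$ define $h(b,\theta)\in\{0,1,2\}$ as follows.
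\begin{itemize}
\item If $b\in Y_i$, then $h(b,\theta)$ is $1$ if $b\in\theta$ and $0$ otherwise.
\item If $b\in\Theta_i$, then $h(b,\theta)$ is $0$, $1$ or $2$ according as $\theta<b$, $\theta=b$ or $\theta>b$.
\end{itemize}

For $1\le i\le r$, a \emph{node of level $i$} is an element of $X_1\times\cdots\times X_{i-1}$. A \emph{cell} is an element of $X_1\times\cdots\times X_r$, so the cells are the leaves of the tree of nodes. A \emph{selection} $\omega$ assigns a set $\omega(v)\in\Theta_i$ to each node $v$ of level $i$, for every $i$. It gives each cell $w$ a state $\sigma^\omega(w)\in\Sigma$, defined by
\[\sigma^\omega(w)_i:=h\big(w_i,\ \omega(w_1,\ldots,w_{i-1})\big).\]
The vertices of our graph $G^*$ are the pairs $(w,f)$, where $w$ is a cell and $f\in[t]^\Sigma$. A selection $\omega$ places $(w,f)$ in the batch
\[c_\omega(w,f):=f(\sigma^\omega(w))\in[t].\]
There are two kinds of edges.
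\begin{itemize}
\item An \emph{ordinary edge} joins any two vertices that lie in different batches for every selection.
\item For each node $v$ of level $i$ and each arc $y\to y'$ of the $i^{th}$ frame, with label $(z,f,g)$, a \emph{special edge of level $i$} joins $((v,y,z),f)$ to $((v,y',z),g)$.
\end{itemize}
The two cells of a special edge determine its level, its node and its arc.

\begin{lemma}\label{lem_tree}
For every choice of frames, the following hold.\\
$(a)$ For every selection $\omega$, each edge inside a batch of $c_\omega$ is a special edge arising from some node $v$ and an arc with both ends in $\omega(v)$.\\
$(b)$ $\chi(G^*)>k_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_tree}]
$(a)$ No ordinary edge lies inside a batch. Consider the special edge above, where $f$ and $g$ touch at $\sigma$ and $\sigma_i=1$. If its ends are in the same batch, then both cells have state $\sigma$. Thus $h(y,\omega(v))=h(y',\omega(v))=1$, which says that $y,y'\in\omega(v)$.

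$(b)$ Suppose $\phi$ is a proper colouring of $G^*$ with colours from $[k_0]$. Within a cell, two functions that differ at every state are joined by an ordinary edge. By Lemma~\ref{lem_touch}, each cell $w$ therefore has functions $f_w,g_w$ that touch at some state $\sigma(w)$ and satisfy $\phi(w,f_w)=\phi(w,g_w)$. Define the \emph{type} of $w$ to be
\[\big(\phi(w,f_w),\ \ran f_w,\ \ran g_w\big).\]
There are at most $k_04^t=r$ types.

\medskip\noindent\underline{\emph{Claim 1}}: If the cells $w,w'$, possibly equal, have the same type, then some selection $\omega$ satisfies $\sigma^\omega(w)=\sigma(w)$ and $\sigma^\omega(w')=\sigma(w')$.

The vertices $(w,f_w)$ and $(w',g_{w'})$ have the same colour under $\phi$, so no ordinary edge joins them. Hence $f_w(\sigma^\omega(w))=g_{w'}(\sigma^\omega(w'))$ for some $\omega$. Since the types agree, this value is the unique element of $\ran f_w\cap\ran g_w=\ran f_{w'}\cap\ran g_{w'}$. The function $f_w$ takes it only at $\sigma(w)$, and $g_{w'}$ takes it only at $\sigma(w')$. This proves Claim~1.

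\medskip\noindent\underline{\emph{Claim 2}}: For every node $v$ of level $i$ and every type $\xi$, there is $b\in X_i$ such that no cell beginning with $(v,b)$ has type $\xi$.

Suppose instead that for each $b\in X_i$ there is a cell $w^b$ of type $\xi$ beginning with $(v,b)$. Put
\[J_b:=\{\theta\in\Theta_i: h(b,\theta)=\sigma(w^b)_i\}.\]
For any $b,b'\in X_i$, Claim~1 gives a selection $\omega$ with $\omega(v)\in J_b\cap J_{b'}$. The sets $J_b$ with $b\in\Theta_i$ are thus pairwise intersecting intervals of $\Theta_i$, so they have a common element $\theta$. From $\theta\in J_\theta$ we get $\sigma(w^\theta)_i=1$, and so $J_\theta=\{\theta\}$. Every $J_y$ with $y\in Y_i$ meets $J_\theta$ and hence contains $\theta$. It follows that
\begin{equation}\label{eq_on}
\sigma(w^y)_i=1\quad\text{for all }y\in\theta.
\end{equation}

Colour each $y\in\theta$ by the map $(z,f)\mapsto\phi((v,y,z),f)$. This uses at most $Q_i$ colours. Let $y\in\theta$ be the point supplied by the frame property, and write $w:=w^y=(v,y,z)$. By~(\ref{eq_on}), $(z,f_w,g_w)$ belongs to $I_i$. So there is an arc $y\to y'$ with this label whose ends have the same colour. Then
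\[\phi((v,y',z),g_w)=\phi((v,y,z),g_w)=\phi((v,y,z),f_w),\]
although the first and last vertices are joined by a special edge. This proves Claim~2.

\medskip
List the types as $\xi_1,\ldots,\xi_r$, repeating some if necessary. Starting from the empty node, use Claim~2 to choose $b_1,\ldots,b_r$ in turn so that no cell beginning with $(b_1,\ldots,b_i)$ has type $\xi_i$. The cell $(b_1,\ldots,b_r)$ then has no type, a contradiction.
\end{proof}

It remains to choose frames in which every orientation admits a good selection. We use the product Ramsey theorem~\cite[Section 5.1]{grs}. It states that for all positive integers $d_1,\ldots,d_p$ and $L$ there is an $N$ such that every $2$-colouring of $\binom{[N]}{d_1}\times\cdots\times\binom{[N]}{d_p}$ is constant on some product $\binom{S_1}{d_1}\times\cdots\times\binom{S_p}{d_p}$ with $|S_1|=\cdots=|S_p|=L$.

\begin{proof}[Proof of Theorem~\ref{thm_one}]
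Given $I$ and $Q$, let $L$ be as in~(\ref{eq_L}). Take $Y$ to be the grid $[N]^I$, and let $\Theta$ consist of all products $\prod_{e\in I}S_e$ with $|S_e|=L$. Each of these induces a copy of $[L]^I$, so $(Y,\Theta)$ is a frame. The arcs labelled $e$ correspond to choices of a pair in coordinate $e$ and a single element in each other coordinate. Applying the product Ramsey theorem once for each label, we can choose $N$ so large that every $2$-colouring of the arcs has a set $\theta\in\Theta$ within which the colour of an arc depends only on its label. Build $G^*$ from these frames.

Fix any orientation of $G^*$. For a node $v$ of level $i$, call an arc $y\to y'$ of the $i^{th}$ frame \emph{forward} if the corresponding special edge is oriented from its $y$-end to its $y'$-end, and \emph{backward} otherwise. Choose $\omega(v)\in\Theta_i$ so that, within $\omega(v)$, the arcs with any given label are all forward or all backward. This defines a selection $\omega$.

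Suppose a batch of $c_\omega$ contains a directed cycle. By Lemma~\ref{lem_tree}$(a)$, all edges of the cycle are special. Let $i$ be the least level among them. An edge of level $j$ changes only the $j^{th}$ coordinate of the cell. So all cells on the cycle begin with the same node $v$ of level $i$, their $i^{th}$ coordinates lie in the grid $Y_i$, and all edges of level $i$ on the cycle come from arcs inside $\omega(v)$.

Let $e$ be the label of one such arc, and follow the $e^{th}$ entry of the $i^{th}$ coordinate around the cycle. This entry changes exactly along the edges of level $i$ and label $e$. It increases each time if these arcs are forward, and decreases each time if they are backward. Either way it cannot return to its initial value. Thus $c_\omega$ is orderable, and with Lemma~\ref{lem_tree}$(b)$ we obtain
\begin{equation}\label{eq_gap}
\vec\chi(G^*)\le t\qquad\text{and}\qquad\chi(G^*)>k_0\ge\frac{c\,t^2}{(\log t)^3}.
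\end{equation}

Given $k\ge2$, take $t=\lfloor C\sqrt{k}\,(\log k)^{3/2}\rfloor$. If $C$ is large enough, then~(\ref{eq_gap}) applies and $k_0\ge k$. Deleting a vertex lowers $\chi$ by at most one and does not increase $\vec\chi$. So some induced subgraph of $G^*$ has chromatic number exactly $k$ and satisfies~(\ref{eq_main}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_one}]
For large $t$ this is~(\ref{eq_gap}). The remaining values of $t$ are covered by decreasing $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm_two}$(a)$}\label{sec_pf_two_a}
We apply Lemma~\ref{lem_tree} with different frames, supplied by the next lemma.

\begin{lemma}\label{lem_block}
For all positive integers $p,m,M$ there is a complete $p$-partite graph, with part sizes divisible by $m$, that has the following property. The edges between each two parts can be partitioned into blocks of size $m$ so that every edge set meeting all blocks contains a complete $p$-partite graph with $M$ vertices in each part.
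\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_block}]
We use induction on $p$. For $p=1$, take one part of size $mM$. For $p>1$, start with the graph for the parameters $p-1,m,mM$, and let $V$ be its vertex set. For each partition $\Pi$ of $V$ into $m$-element sets, each inside a part, put $mM2^{|V|}$ new vertices \emph{of kind $\Pi$} into the $p^{th}$ part. A new vertex $x$ of kind $\Pi$ contributes the blocks $\{xy:y\in P\}$ for $P\in\Pi$.

Let $S$ be an edge set meeting all blocks. By induction, $S$ contains a complete $(p-1)$-partite graph on sets $P_1,\ldots,P_{p-1}$ of size $mM$, one in each old part. Choose $\Pi$ so that each $P_i$ is a union of classes of $\Pi$. Every vertex of kind $\Pi$ is joined by $S$ to at least $M$ vertices of each $P_i$. By the pigeonhole principle, $M$ vertices of this kind have the same neighbourhood in $S$, which gives the required subgraph.
\end{proof}

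\begin{proof}[Proof of Theorem~\ref{thm_two}$(a)$]
Given $I$ and $Q$, let $L$ be as in~(\ref{eq_L}). Apply Lemma~\ref{lem_block} with $M=1$ and with one part $V_y$ for each $y\in[L]^I$. For each arc $y\to y'$ of the grid, direct all edges between $V_y$ and $V_{y'}$ towards $V_{y'}$ and give them the label of that arc. Discard all other edges and their blocks. Let $\Theta$ consist of the sets with exactly one point in each part. Each of these induces a copy of $[L]^I$, so we have a frame.

Every set of arcs that meets all remaining blocks contains all the arcs inside some $\theta\in\Theta$. To see this, add the discarded edges to the set and apply Lemma~\ref{lem_block}.

Build $G^*$ from these frames. For each node of level $i$, the blocks of the $i^{th}$ frame give blocks of special edges, and all these blocks are disjoint. Suppose no block is completely linked. Then for every node $v$ we can choose $\omega(v)$ so that all special edges arising from $v$ and arcs inside $\omega(v)$ are unlinked. By Lemma~\ref{lem_tree}$(a)$, the decomposition $c_\omega$ is strongly dissimilar. Hence $\tau_{SD}\le t$, while $\chi(G^*)>k_0$.

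Finally, choose $t$ as in the proof of Theorem~\ref{thm_one}, pass to an induced subgraph with chromatic number $k$, and keep the blocks contained in it. A linkage of this subgraph extends to $G^*$ by leaving all other edges unlinked, so the conclusion still holds.
\end{proof}

\section{Proof of Theorem~\ref{thm_two}$(b)$ and Corollary~\ref{cor_two}}\label{sec_pf_two_b}
Both upper bounds follow from Theorem~\ref{thm_two}$(a)$. Both lower bounds are standard and are included for completeness. They use the fact that if the edges of $G$ are split into two graphs, then the product of the two chromatic numbers is at least $\chi(G)$.

\begin{proof}[Proof of Theorem~\ref{thm_two}$(b)$]
Let $d$ be the least positive integer with $q^d\le\frac12$. Apply part $(a)$ with blocks of size $2md$, and split each block into $2m$ groups of $d$ edges. For the $j^{th}$ group of a block, set
\[\psi_j:=\begin{cases}1&\text{if all edges of the group are linked},\\ -q^d/(1-q^d)&\text{otherwise}.\end{cases}\]
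When the edges are linked independently with probability $q$, the variables $\psi_j$ are independent, have mean zero and lie in $[-1,1]$. So $1-\prod_{j=1}^{2m}\psi_j$ is a probability density with respect to this product law. Use this density on each block, independently for different blocks, and link the edges outside the blocks independently with probability $q$.

The density vanishes when the block is completely linked, so $\tau_{SD}\le t(k)$ with probability one. Integrating out any one group restores the product law on the rest of its block. Any $m$ edges miss some group in every block, so they are linked independently with probability $q$.

For $q=\frac12$ we have $d=1$ and $\psi_j=\pm1$. Replacing $Z$ by $1-Z$ changes all $2m$ signs and preserves the density, so the linkage is symmetric.

Conversely, for any symmetric linkage let $\tau'$ be the chromatic number of the graph of unlinked edges. Then $\tau'$ has the same law as $\tau_{SD}$, and $\tau_{SD}\tau'\ge k$. Therefore $\EE\tau_{SD}=\frac12\EE(\tau_{SD}+\tau')\ge\sqrt{k}$.
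\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_two}]
Take the graph of Theorem~\ref{thm_two}$(a)$ with $m=2$. Whenever Maker claims an edge of a block whose other edge is free, Breaker claims that other edge. Otherwise he plays arbitrarily. No block is ever completely linked, which gives the upper bound.

For the lower bound, suppose that on some $k$-chromatic graph Breaker has a strategy that keeps the chromatic number of his opponent's graph below $\sqrt{k}$. Maker can make an arbitrary first move and then follow the same strategy, since owning an extra edge does no harm. If both do so, the edges are split into two graphs of chromatic number less than $\sqrt{k}$, which is impossible.
\end{proof}

\end{document}
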